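\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\dist}{\operatorname{dist}}

\title{Learning When to Trust Is Hard under Sparse LPN:\\ A Computational Limit for Contextual Social Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual social bandit, an agent learns a linear reward in dimension $d$ from evaluators who are honest only in some contexts, and each round is audited with probability $p$. For halfspace trust regions, Ghasemi and Crowley state a regret bound whose audit term is $\tilde O(\sqrt{dT/p})$. We show that no efficient learner can improve this term by more than logarithmic factors at horizons $T$ polynomial in $d$, assuming that sparse learning parity with noise (LPN) is hard. The lower bound is for binary reports and audits that return a noisy sample of the true reward. It holds with two arms, three evaluators, \emph{at most one liar at each context}, and audit labels of arbitrarily small constant error. A learner that ignores the evaluators matches it up to logarithms. The obstacle is purely computational: whenever a majority is honest at each context, an inefficient learner with a constant number of arms and evaluators attains regret $\tilde O(\sqrt{dT})$ with no audits. Under the same assumption we also treat $\lceil\log_2 d\rceil$ evaluators with independent noise, $99\%$ of them honest at each context. If audits reveal only noisy trust labels, every efficient learner then has regret $\Omega(T)$ for $T\le d^C$, even when every round is audited. The constant depends on $C$ and on the label error.
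\end{abstract}

\section{Introduction}

An agent trained on human or model feedback usually has many cheap reports and few verified ones. Ghasemi and Crowley \cite{GC} model this as a \emph{contextual social bandit}. Each evaluator is unbiased on an unknown trust region, and occasional audits give noisy labels of who was honest. Their algorithm, CESA-LinUCB, fits the trust regions to these labels and reweights the reports. They state the regret bound
\begin{equation}\label{eq:source}
\tilde O\Big(\sqrt{T d_{VC}/p}+d\sqrt T+\epsilon_{\mathrm{tol}}T\Big),
\end{equation}
where $p$ is the audit rate, $d_{VC}$ is the VC dimension of the trust regions, and $\epsilon_{\mathrm{tol}}$ is the bias allowed to a trusted evaluator. Their algorithm uses halfspaces, for which $d_{VC}=d+1$.

How far can the first term be improved? The lower bound in \cite{GC} requires a hostile majority. With audits, it says only that about $1/p$ rounds are needed to separate two instances, which gives no regret bound that grows with $T$. Under an honest majority there can be no information-theoretic justification for the term, because audits are then unnecessary (Theorem~\ref{thm:stat}).

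We show that $\sqrt{dT/p}$ is nevertheless the right rate for efficient learners at polynomial horizons, if sparse LPN is hard. Showing that trust regions are hard to learn would not be enough. The agent needs only the reward, and it might find the reward by comparing evaluators, by correcting their average, or by extrapolating from a small safe region. To exclude all such strategies, we make the \emph{joint} law of contexts, reports and labels computationally indistinguishable from one in which unaudited reports are independent of the reward.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A statistical benchmark (Section~\ref{sec:problem}).} With $K$ arms, $M$ evaluators, halfspace trust regions and an honest majority at each context, an inefficient learner has regret $\tilde O(\sqrt{K(K+M)dT})$ without audits.
\item \textbf{Pseudorandom social feedback (Section~\ref{sec:method}).} We construct a lie that is confined to a halfspace of small mass, yet cancels the honest signal against all low-degree tests. We show that it can be sampled from sparse LPN equations jointly with accurate audit labels.
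\item \textbf{A tight computational lower bound (Theorem~\ref{thm:derived}, Corollary~\ref{cor:gap}).} Assume sparse LPN is hard, and use noisy reward probes with the label rule of \cite{GC}. For two arms, three evaluators, at most one liar per context and $d\le T\le d^C$, the best efficient regret is $\tilde\Theta(\min\{T,\sqrt{dT/p}\})$. The best unrestricted regret is $\tilde\Theta(\sqrt{dT})$.
\item \textbf{Trust labels alone do not suffice (Theorem~\ref{thm:indep}).} The lower bound persists for $\lceil\log_2d\rceil$ evaluators whose reports and labels are conditionally independent. If audits there reveal only the labels, efficient regret is $\Omega(T)$ for $T\le d^C$, even at $p=1$.
\end{enumerate}
The constants in the last two items may depend on $C$, the label error and the allowed fraction of liars.

\section{Related Work}

\textbf{Social and corrupted bandits.}
Our model is that of \cite{GC}, which builds on \cite{GC0}. Other models limit the total corruption \cite{LMP,SLSS} or fix the set of adversarial sources \cite{MAPH}. Their lower bounds are information-theoretic. Kosoy and Pathak \cite{KP} prove NP-hardness for a different robust bandit model through the hardness of planning. In our instances planning is a comparison of two numbers. We know of no earlier computational lower bound for contextual social bandits.

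\textbf{Halfspaces with Massart noise.}
The audit-fidelity assumption of \cite{GC} is the Massart noise condition. Halfspaces can be learned efficiently to error close to the noise bound \cite{DGT}. Doing substantially better is hard for statistical queries \cite{CKMY,DK,NT}. Diakonikolas, Kane, Manurangsi and Ren \cite{DKMR} proved it hard under subexponential LWE, and theirs is the closest earlier result. These theorems concern predicting a label from a context. A social bandit learner also receives reports that are \emph{exactly} unbiased on the unknown halfspace, and it is never asked to classify. Our reduction must generate those reports without knowing the halfspace, and must hide the reward although nearly all of them are honest.

\textbf{Average-case hardness.}
Sparse LPN, or noisy random XOR, goes back to Feige and Alekhnovich \cite{Fei,Ale}; see \cite{BBTV} for an overview. Encoding random clauses as sparse vectors to prove hardness of learning follows \cite{DLS,Dan,DV}. We borrow three further tools: parity sketches of Hamming distance \cite{Yao,HSZZ}, symmetrization \cite{MP}, and the simulation of a function by random Fourier characters \cite{BS}.

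\textbf{Bandits through regression.}
Both of our upper bounds use inverse-gap weighting \cite{AL,FR}. The audit-free learner combines pairwise comparisons, in the tradition of Le Cam and Birg\'e, with the multiplicative update of \cite{CMS} and covers built from past contexts \cite{LM}. The upper bounds serve to locate the gap. Our main contribution is the lower bounds.

\section{Problem Formulation}\label{sec:problem}

Contexts $x_t\in\mathbb R^d$ are i.i.d.\ with $\|x_t\|_2\le2$. There are $K$ arms and $M$ evaluators, and $d,T\ge2$. The reward is $R^*(x,a)=\langle\theta_a,x\rangle\in[0,1]$ with $\|\theta_a\|_2\le\sqrt d$. Conditions on contexts are imposed only on the support of their distribution. The expected latent regret is
\[
\Reg=\E\sum_{t\le T}\Big(\max_aR^*(x_t,a)-R^*(x_t,a_t)\Big).
\]

\begin{definition}[Reports and trust]
Evaluator $m$ reports $y_{t,m}\in\{0,1\}$ with conditional mean $R^*(x_t,a_t)+\beta_m(x_t,a_t)$, for a fixed function $\beta_m$. The evaluator is \emph{honest} at $x$, written $\tau^*_m(x)=1$, if $\beta_m(x,a)=0$ for all $a$. Otherwise it \emph{lies} at $x$, and $\tau_m^*(x)=0$.
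\end{definition}

This is the model of \cite{GC} with $\epsilon_{\mathrm{tol}}=0$ and $\frac12$-sub-Gaussian noise.

\begin{definition}[Audits]
Each round also has a \emph{probe} $z_t\in\{0,1\}$ with conditional mean $R^*(x_t,a_t)$, and \emph{labels} $\ell_{t,m}\in\{0,1\}$. Given $(x_t,a_t)$, the triple $(y_t,\ell_t,z_t)$ has a fixed law and is independent of the past. The learner always sees $y_t$. It sees $(\ell_t,z_t)$ when an independent coin of known bias $p$ comes up heads. The labels are \emph{derived} if $\ell_{t,m}=\mathbb I(y_{t,m}=z_t)$. They are \emph{independent} if all $2M+1$ bits are independent given $(x_t,a_t)$.
\end{definition}

Derived labels are the rule used by CESA-LinUCB. The probe in \cite{GC} can be read either as a Bernoulli sample of the reward, as above, or as an exact indicator of optimality. Theorem~\ref{thm:indep}(iii) covers the second reading for independent labels.

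\begin{assumption}[Halfspace trust]\label{as:half}
Each $\tau^*_m$ is the indicator of an affine halfspace of $\mathbb R^d$.
\end{assumption}

\begin{assumption}[Audit fidelity]\label{as:fid}
For some $\eta<1/2$, $\Pr[\ell_{t,m}\ne\tau^*_m(x_t)\mid x_t,a_t]\le\eta$ for all $m$.
\end{assumption}

A learner is \emph{efficient} if it can be implemented by randomized circuits of size polynomial in $d,K,M,T$ and the bit length of the contexts. The circuits may depend arbitrarily on $p$.

\subsection{An Honest Majority Makes Audits Statistically Unnecessary}

We use the following fact \cite[Lemma 3]{FR}. For $\hat r\in[0,1]^K$ and $\gamma>0$, the inverse-gap distribution $\pi$ on arms is efficiently computable, and for every $r\in[0,1]^K$,
\[
\max_ar_a-\E_{a\sim\pi}r_a\le\frac{2K}\gamma+\frac\gamma4\,\E_{a\sim\pi}(\hat r_a-r_a)^2 .
\]
Play this distribution on predictions $\hat R_t(x_t,\cdot)$ and tune $\gamma$ to a known bound $\mathcal E$. Then
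\begin{equation}\label{eq:igw}
\E\sum_{t\le T}\big(\hat R_t(x_t,a_t)-R^*(x_t,a_t)\big)^2\le\mathcal E
\quad\Longrightarrow\quad \Reg\le\sqrt{2KT\mathcal E}.
\end{equation}

\begin{theorem}[Audit-free learning]\label{thm:stat}
Suppose Assumption~\ref{as:half} holds and more than $M/2$ evaluators are honest at each context. A computationally unrestricted learner that uses no audits achieves $\Reg=O\big(\sqrt{K(K+M)dT}\,\log(dT)\big)$.
\end{theorem}

\begin{proof}
Predict arbitrarily in round 1. For $q=1,2,4,\dots$, run the following procedure afresh on rounds $q+1,\dots,\min\{2q,T\}$.

\paragraph{Step 1: Candidates.}
Let $\mathcal H_q$ contain one halfspace for each halfspace labeling of $x_1,\dots,x_q$. Let $\mathcal F$ be a set of $[0,1]$-valued functions that approximates every admissible $R^*$ uniformly within $1/T$, obtained by clipping a net of linear functions. A candidate $i\in\mathcal G=\mathcal F\times\mathcal H_q^M$ consists of a reward $f_i$ and $M$ trust regions. Sauer's lemma and a volume bound give $\log|\mathcal G|=O((K+M)d\log(dT))$.

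Let $S_i(x)$ be the set of evaluators that $i$ trusts at $x$, replaced by $[M]$ if it is not a strict majority. Any two such sets intersect.

Some candidate $i^*$ has $|f_{i^*}-R^*|\le1/T$ and agrees with every $\tau_m^*$ on $x_1,\dots,x_q$. Call a round \emph{bad} if $i^*$ disagrees with some $\tau^*_m$ at its context. By the uniform bound for consistent hypotheses \cite{BEHW}, each trust region of $i^*$ has expected error $O(d\log(2q)/q)$. The epoch thus has $O(Md\log(2q))$ bad rounds in expectation.

\paragraph{Step 2: Comparisons.}
Evaluate all functions at $(x_t,a_t)$. For candidates $i,j$, let $m$ be the least element of $S_i(x_t)\cap S_j(x_t)$, and put
\[
U_t(i,j)=(f_j-y_{t,m})^2-(f_i-y_{t,m})^2 .
\]
This is antisymmetric, and $|U_t(i,j)|\le\min\{1,2|f_i-f_j|\}$. Start with uniform weights, predict $\hat R_t=\sum_jw_t(j)f_j$, and update by
\[
U_t(i)=\sum_jw_t(j)U_t(i,j),\qquad w_{t+1}(i)=w_t(i)\big(1+U_t(i)/16\big).
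\]
The weights stay positive, and by antisymmetry they still sum to one. Since the final weight of $i^*$ is at most one and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:pot}
\sum_t\Big(\tfrac1{16}U_t(i^*)-\tfrac1{256}U_t(i^*)^2\Big)\le\log|\mathcal G| .
\end{equation}

\paragraph{Step 3: Prediction error.}
Let $V_t=\sum_jw_t(j)(f_j-R^*)^2$, which is at least $(\hat R_t-R^*)^2$. On a round that is not bad, every comparison involving $i^*$ uses an honest report. Hence
\[
\E[U_t(i^*)\mid\text{past},x_t,a_t]\ge V_t-T^{-2}-2\,\mathbb I(t\text{ is bad}),\qquad U_t(i^*)^2\le8V_t+8T^{-2}.
\]
Taking expectations in \eqref{eq:pot} gives $\E\sum_tV_t=O((K+M)d\log(dT))$ for the epoch. Sum over the $O(\log T)$ epochs and apply \eqref{eq:igw}.
\end{proof}

\section{Methodology: Making Feedback Pseudorandom}\label{sec:method}

A \emph{$k$-clause} is a list $c=((i_1,\sigma_1),\dots,(i_k,\sigma_k))$ of distinct indices in $[n]$ with signs $\sigma_l\in\{\pm1\}$. A secret $s\in\{\pm1\}^n$ assigns it the \emph{hidden pattern}
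\[
v_s(c)=(\sigma_1s_{i_1},\dots,\sigma_ks_{i_k})\in\{\pm1\}^k .
\]
For every $s$, a uniform clause has a uniform pattern. A \emph{$\nu$-noisy} copy of a sign is that sign flipped independently with probability $\nu$. Two sequences of distributions are \emph{indistinguishable} if every polynomial-size circuit family has advantage $o(1)$ between them as $n\to\infty$.

\begin{assumption}[Sparse LPN]\label{as:lpn}
For every integer $C_0$ there is an odd $h\ge3$ such that the following holds for every constant $\nu\in(0,1/2)$. Draw a uniform secret $s$ and $n^{C_0}$ independent uniform $h$-clauses. Label each clause $c$ by a $\nu$-noisy copy of $\prod_lv_s(c)_l$. The result is indistinguishable from the same clauses with independent uniform labels.
\end{assumption}

The usual conjecture is that every $h>2C_0$ works. Known polynomial-time algorithms need about $n^{h/2}$ equations, and there are matching sum-of-squares lower bounds for refutation \cite{KMOW,BBTV}.

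For $v\in\{\pm1\}^k$, let $|v|$ count its $-1$ entries, and let $\dist$ denote Hamming distance. Write $\chi_A(v)=\prod_{l\in A}v_l$ and $\hat G(A)=\E_v[G(v)\chi_A(v)]$ for uniform $v$. Given a degree $D$, call $G$ \emph{flat} if $\hat G(A)=0$ whenever $1\le|A|\le D$.

\begin{definition}[Readers]
A \emph{reader} with parameters $(k,D,\nu)$ draws a tag from a fixed finite distribution. The tag specifies a possibly empty list of disjoint sets $A_1,\dots,A_r\subseteq[k]$, each of size greater than $D$. On input $v$, the reader returns the tag and $\nu$-noisy copies of $\chi_{A_1}(v),\dots,\chi_{A_r}(v)$.

A family of kernels $P_\rho(\cdot\mid v)$ on a finite set $\Omega$ is \emph{readable} if there is one reader, not depending on $\rho$, such that each $P_\rho(\cdot\mid v)$ is the law of a randomized function of its output. That function may depend on $\rho$ but not otherwise on $v$.
\end{definition}

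The parameter $\rho$ will encode the reward of the chosen arm. The reader must not depend on $\rho$, because the reduction has to present a context before the learner chooses.

\textbf{Long parities look random.}
The first lemma is our only use of Assumption~\ref{as:lpn}.

\begin{lemma}[Simulation]\label{lem:sim}
Under Assumption~\ref{as:lpn}, for every integer $C_1\ge1$ there is a $D$ with the following property. Fix any $k$, any $\nu\in(0,1/2)$ and any reader with parameters $(k,D,\nu)$. Draw a uniform $s$ and $n^{C_1}$ independent uniform $k$-clauses, and attach to each clause $c$ the output of an independent run of the reader on $v_s(c)$. This is indistinguishable from attaching outputs on fresh uniform patterns.
\end{lemma}

\begin{proof}
Take $h$ from Assumption~\ref{as:lpn} with $C_0=C_1+2$, and put $D=2h^2$. We are given labeled $h$-clauses, either with noise $\nu/k$ or with uniform labels.

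We can form an equation of length $2h-2$ as follows. Draw fresh pairs of equations until the first indices of a pair agree, which takes $n$ pairs in expectation. Delete the first entry of both clauses and concatenate the rest. Multiply the two labels and the two deleted signs. The shared secret bit cancels.

As $h$ is odd, $h$ and $2h-2$ are coprime. Every integer above $D$ is therefore a nonnegative integer combination of them.

To produce one output, first draw the tag. Fill the positions of each $A_i$ by concatenating fresh equations of lengths $h$ and $2h-2$, and multiply their labels. Fill the remaining positions with uniform indices and signs. If the $k$ indices are not distinct, which has probability $O(k^2/n)$, try again with the same tag.

All rejections depend only on indices, and the procedure is invariant under permutations of $[n]$. The resulting clause $c$ is therefore uniform and independent of the tag and of $s$. In the planted case, the $i$th label is $\chi_{A_i}(v_s(c))$ times at most $k$ independent noise signs. It is flipped with a known probability at most $\nu$, and a further independent flip makes this exactly $\nu$. Different $A_i$ use different equations, so their noises are independent.

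In the uniform case the labels are independent uniform signs. That is also the law of the reader's parities on a uniform pattern, since the $A_i$ are disjoint and nonempty. Finally, we use $O(kn^{C_1+1})$ equations in expectation, so the supply runs out with probability $o(1)$.
\end{proof}

\textbf{Long parities give accurate audits.}
A reader can still test membership in a Hamming ball, with small error at \emph{every} pattern. This is the sketch of \cite{Yao,HSZZ}, with large buckets and noisy parities.

\begin{lemma}[Audit sketch]\label{lem:sketch}
For every $D$ and $\epsilon\in(0,1/2)$ there is a $\nu\in(0,1/4]$ such that, for all large $k$, some reader with parameters $(k,D,\nu)$ has the following property. Its output determines a sign $\hat\tau_g$ for each $g\in\{\pm1\}^k$. For all $v$ and $g$, with probability at least $1-\epsilon$, this sign is $+1$ if $\dist(v,g)>D$ and $-1$ otherwise.
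\end{lemma}

\begin{proof}
Let $r=\lceil3(D+1)(3D+1)/\epsilon\rceil$ and $\nu=\epsilon/(3r)$. The tag assigns the $k$ positions independently and uniformly to buckets $A_1,\dots,A_r$. If some bucket has size at most $D$, read nothing and set every $\hat\tau_g=1$. For large $k$ this has probability at most $\epsilon/3$. Otherwise read all $r$ parities, and set $\hat\tau_g=1$ exactly when more than $D$ of them differ from the corresponding $\chi_{A_i}(g)$. The probability that any parity is flipped is at most $\epsilon/3$.

It remains to bound the error of the noiseless test under an unconditioned assignment. Call a bucket odd if it contains an odd number of positions where $v$ and $g$ differ. If $\dist(v,g)\le D$, at most $D$ buckets are odd. Otherwise, set aside $D+1$ differing positions, assign all the others, and let $O$ be the set of buckets that are odd so far.

If $|O|\ge2D+2$, at least $D+1$ buckets remain odd. If $|O|\le2D+1$, the remaining positions fall in distinct buckets outside $O$, except with probability at most $(D+1)(3D+1)/r\le\epsilon/3$. Again at least $D+1$ buckets are odd.
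\end{proof}

\textbf{A rare lie can cancel the truth.}
An evaluator will multiply the centered reward by $\psi(v)$, so that honesty means $\psi(v)=1$.

\begin{lemma}[Cancelling lie]\label{lem:lie}
For every $D$ and all large $k$ there is a flat function $\psi:\{\pm1\}^k\to\mathbb R$ of mean zero such that $\psi(v)=1$ if and only if $|v|>D$.
\end{lemma}

\begin{proof}
Let $W\sim\mathrm{Bin}(k,1/2)$, and let $\Lambda_0,\dots,\Lambda_D$ be the Lagrange basis polynomials for the nodes $0,\dots,D$. Set $\psi(v)=1$ for $|v|>D$, and
\[
\psi(v)=1-\frac{\E\Lambda_j(W)}{\Pr[W=j]}\qquad\text{for }|v|=j\le D .
\]
For any polynomial $Q$ of degree at most $D$, interpolation gives
\[
\E_v[\psi(v)Q(|v|)]=\E Q(W)-\sum_{j\le D}Q(j)\,\E\Lambda_j(W)=0 .
\]
The average of $\chi_A$ over $\{|v|=j\}$ is a polynomial in $j$ of degree at most $|A|$ \cite{MP}. As $\psi$ is symmetric, $\hat\psi(A)=0$ for all $|A|\le D$. Finally, $|\E\Lambda_j(W)|/k^D\to2^{-D}/(j!(D-j)!)$ as $k\to\infty$. So for large $k$ we have $\psi(v)\ne1$ whenever $|v|\le D$.
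\end{proof}

\textbf{Lies and audits can be sampled together.}
The last tool adds any small flat perturbation to a readable kernel, exactly.

\begin{lemma}[Flat perturbations]\label{lem:pert}
Let $B(\cdot\mid v)$ be a readable kernel on $\Omega$ with $\nu\le1/4$, and let $\kappa\in(0,1)$. Suppose the functions $G_{\rho,o}$, $o\in\Omega$, are flat, with $\sum_oG_{\rho,o}\equiv0$ and $\|G_{\rho,o}\|_\infty\le\kappa2^{-k-1}$. Then
\[
P_\rho(o\mid v)=(1-\kappa)B(o\mid v)+\frac{\kappa+G_{\rho,o}(v)}{|\Omega|}
\]
is a readable family.
\end{lemma}

\begin{proof}
With probability $1-\kappa$, sample from $B$. Otherwise choose a uniform $A\subseteq[k]$. The tag records these choices. If $|A|>D$, let $\tilde\chi$ be a $\nu$-noisy copy of $\chi_A(v)$. If $|A|\le D$, read nothing and let $\tilde\chi$ be a $\nu$-noisy copy of $+1$. Output $o$ with probability
\[
\frac1{|\Omega|}\Big(1+\frac{2^k\hat G_{\rho,o}(A)}{\kappa(1-2\nu)}\,\tilde\chi\Big).
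\]
The hypotheses make these numbers nonnegative with sum one. By flatness and Fourier inversion, their average over $A$ and $\tilde\chi$ is $(1+G_{\rho,o}(v)/\kappa)/|\Omega|$. Only the last step uses $\rho$.
\end{proof}

\paragraph{Remark.}
It is tempting to take a hard Massart instance and let the evaluator inflate its reports off the trust region. That cannot hide a bias when most labels say ``honest''. Fix an arm. Let the trust region be $\{H>0\}$, with $H$ affine and never zero, and suppose $\beta\ge0$ and $\E\ell\ge1/2$. Suppose also that $x$ is uncorrelated with both $\ell$ and $y-R^*$. Fidelity gives $\E[2\ell-1]\,\E H=\E[(2\ell-1)H]>0$, so $\E H>0$. Then $\E\beta\,\E H=\E[\beta H]\le0$ forces $\beta=0$. This is why we use the lie of Lemma~\ref{lem:lie}, whose sign alternates between layers of the ball.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Real and Ideal Games}

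Fix an integer $C\ge1$, and take $D$ from Lemma~\ref{lem:sim} with $C_1=2C+1$. The clause length $k$ and the reader will not depend on $d$. Put $n=\lfloor\sqrt d\rfloor$ and $N=\lfloor d/2\rfloor\ge d/3$.

A context consists of a uniform \emph{cell} $u\in[N]$ and $J\le\lceil\log_2d\rceil$ independent uniform $k$-clauses $c_1,\dots,c_J$. Encode the cell as $\mathbf e_u\in\mathbb R^N$, and encode each of the $Jk$ clause entries $(i,\sigma)$ as $\sigma\mathbf e_i/(Jk)$ in its own copy of $\mathbb R^n$. For large $d$ this fits in $\mathbb R^d$ after padding with zeros, and has norm at most $\sqrt2$. Each coordinate of $v_s(c_j)$ is a linear function of $x$. Consequently,
\begin{equation}\label{eq:half}
\{x:\dist(v_s(c_j),g)>D\}\ \text{ is a halfspace for all }s,g,j,
\end{equation}
and the same holds for distances computed on a subset of the positions.

The arms are $a\in\{\pm1\}$. For $b\in\{\pm1\}^N$ and $\Delta\in(0,1/2]$, define
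\[
\rho=a\,b_u\Delta,\qquad R^*(x,a)=\tfrac12(1+\rho).
\]
This reward is linear in $x$, with $\|\theta_a\|_2\le\sqrt N$. A \emph{mistake} is a round with $a_t\ne b_{u_t}$, and it costs exactly $\Delta$.

Let $P_\rho$ be a readable family, and let $\bar P_\rho=\E_vP_\rho(\cdot\mid v)$. In the \emph{real game}, $s$ and $b$ are independent and uniform, and each round has independent outcomes $o_j\sim P_\rho(\cdot\mid v_s(c_j))$ for $j\le J$. The \emph{ideal game} draws $o_j\sim\bar P_\rho$ instead, independently of the clauses. In both games the learner's feedback is the same efficiently computable function of the outcomes, $\rho$, the audit coin and fresh randomness.

\begin{lemma}[Transfer]\label{lem:transfer}
Under Assumption~\ref{as:lpn}, an efficient learner's expected fractions of mistakes in the first $T'$ rounds of the two games differ by $o(1)$ as $d\to\infty$. This holds uniformly in $T'\le T\le d^C$, $p$ and $\Delta$.
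\end{lemma}

\begin{proof}
For large $d$ we have $JT\le n^{2C+1}$. Given the clauses and reader outputs of Lemma~\ref{lem:sim}, a distinguisher draws $b$, the cells and the audit coins itself. In each round it presents a context, receives an arm, computes $\rho$, and converts $J$ reader outputs into outcomes. At the end it reports whether a uniform round in $[T']$ was a mistake.

The two distributions of Lemma~\ref{lem:sim} produce the real and ideal games. The circuit has polynomial size, and storing its sampling probabilities to $n$ bits changes its output law by $o(1)$. For uniformity, hard-wire for each $n$ a choice of $d,T',T,p,\Delta$ that nearly maximizes the difference.
\end{proof}

\begin{lemma}[Mistakes in the ideal game]\label{lem:ideal}
Suppose that, in the ideal game, the feedback law on unaudited rounds does not depend on $\rho$. Let $I$ bound the KL divergence, in both directions, between the audited feedback laws at $\rho=\Delta$ and $\rho=-\Delta$. Round $t\le T$ is a mistake with probability at least $1/4$ if either $pTI\le N/2$ or $p(t-1)\le N/2$.
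\end{lemma}

\begin{proof}
Fix a cell $u$ and the other coordinates of $b$. Compare the laws of the history before round $t$ under $b_u=1$ and $b_u=-1$. The feedback laws differ only on audited rounds in cell $u$, and each round is of that kind with probability $p/N$.

In the first case the chain rule bounds the KL divergence by $pTI/N\le1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. In the second case, coupling until the first such round bounds the distance by $p(t-1)/N\le1/2$. The context $x_t$ is independent of the history and of $b$. Given $u_t=u$, the learner therefore guesses $b_u$ wrongly with probability at least $(1-1/2)/2$.
\end{proof}

\subsection{One Liar per Context Forces the Audit-Only Rate}

Expressions with $p=0$ in a denominator are read as $+\infty$.

\begin{theorem}[Derived labels]\label{thm:derived}
Suppose Assumption~\ref{as:lpn} holds. Fix integers $C,M\ge1$ and constants $\eta,\lambda\in(0,1/2)$. There is a $\Delta_0>0$ such that, for every efficient learner, all large $d$, all $T\le d^C$ and all $p\in[0,1]$, some two-armed instance with derived labels has the following properties.
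\begin{enumerate}
\item[(i)] Assumptions~\ref{as:half} and~\ref{as:fid} hold, the latter with error $\eta$.
\item[(ii)] At most one evaluator lies at each context, and all are honest with probability at least $1-\lambda$.
\item[(iii)] The learner's regret satisfies
\[
\Reg\ge\min\Big\{\frac{\Delta_0T}5,\ \frac1{35}\sqrt{\frac{\eta\,dT}{p}}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use $J=1$ and the signs $Y_m=2y_m-1$ and $Z=2z-1$.

\paragraph{Construction.}
Take $k\ge M(2D+1)$ large enough for Lemma~\ref{lem:sketch} with $\epsilon=\eta/2$, for Lemma~\ref{lem:lie}, and for $M\Pr_v[|v|\le D]\le\lambda$. Choose $g_1,\dots,g_M\in\{\pm1\}^k$ whose $-1$ entries form disjoint sets of size $2D+1$. The balls of radius $D$ around these points are disjoint. Let $\psi_m(v)=\psi(g_m\odot v)$, where $\odot$ is the coordinatewise product. This function is flat, has mean zero, and equals one exactly outside the $m$th ball.

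Let $\Omega=\{\pm1\}^{M+1}$. The kernel $B$ runs the sketch once, draws $Z$ uniformly, and sets $Y_m=\hat\tau_{g_m}Z$. Define
\[
G_{\rho,(Y,Z)}(v)=\rho\Big(Z+\sum_mY_m\psi_m(v)\Big),\qquad
\Delta_0=\frac{\eta\,2^{-k-1}}{1+M\|\psi\|_\infty}.
\]
Lemma~\ref{lem:pert} with $\kappa=\eta$ gives a readable family $P_\rho$ for $|\rho|\le\Delta_0$. We use it to generate the reports and the probe, with a gap $\Delta\in(0,\Delta_0]$ chosen below.

\paragraph{Every $(s,b)$ gives a valid instance.}
Under $B$, each of $Z,Y_1,\dots,Y_M$ has mean zero. Under $P_\rho$, therefore,
\[
\E[Z\mid v]=\rho,\qquad\E[Y_m\mid v]=\rho\,\psi_m(v).
\]
So the probe has mean $R^*$, and $\beta_m=\rho(\psi_m(v)-1)/2$. Since $\rho\ne0$, evaluator $m$ is honest exactly when $\dist(v,g_m)>D$. This gives Assumption~\ref{as:half} by \eqref{eq:half}, and it gives (ii).

The derived label is $\ell_m=\mathbb I(Y_mZ=1)$. Under $B$ it is wrong with probability at most $\eta/2$. Negating all of $(Y,Z)$ preserves the label and negates $G$. The term $(\eta+G)/|\Omega|$ thus puts mass exactly $\eta/2$ on a wrong label. The total error is at most $\eta$, which proves (i).

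\paragraph{The ideal game.}
Each $\psi_m$ has mean zero, so with $\bar B=\E_vB(\cdot\mid v)$,
\[
\bar P_\rho(Y,Z)=(1-\eta)\bar B(Y,Z)+\frac{\eta+\rho Z}{|\Omega|}.
\]
Summing over $Z$ shows that the law of $Y$ does not depend on $\rho$. Every outcome has probability at least $\eta/(2|\Omega|)$, and the probabilities at $\rho=\pm\Delta$ differ by $2\Delta/|\Omega|$. Bounding KL by $\chi^2$, we may take $I=8\Delta^2/\eta$.

Set $\Delta=\min\{\Delta_0,\sqrt{\eta d/(48pT)}\}$, so that $pTI\le d/6\le N/2$. By Lemmas~\ref{lem:ideal} and~\ref{lem:transfer}, the expected fraction of mistakes in the real game is at least $1/4-o(1)\ge1/5$. Some $(s,b)$ therefore gives regret at least $\Delta T/5$. Since $5\sqrt{48}<35$, this proves (iii).
\end{proof}

\paragraph{Remark.}
The bias-span assumption of \cite{GC} also holds, since coordinate $u$ of $\E[\beta_m(x,a)x]$ is $-ab_u\Delta/(2N)\ne0$. For a hostile majority, add any constant number of evaluators with $\hat\tau\equiv-1$ and $\psi_m\equiv0$. They lie everywhere, and the proofs of (i) and (iii) are unchanged.

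\subsection{Independent Noise and Label-Only Audits}

In Theorem~\ref{thm:derived}, the noises in the reports and the probe are correlated. Some correlation is inherent in derived labels, because independent bits with mean near $1/2$ agree only about half the time. With logarithmically many evaluators, the lower bound also holds without correlation.

\begin{theorem}[Independent labels]\label{thm:indep}
Suppose Assumption~\ref{as:lpn} holds. Fix an integer $C\ge1$ and constants $\eta,\lambda\in(0,1/2)$, and let $M=\lceil\log_2d\rceil$. Consider two-armed instances with independent labels that satisfy Assumptions~\ref{as:half} and~\ref{as:fid} with error $\eta$, and have at most $\lambda M$ liars at each context. There is a $\Delta_0>0$ such that, for every efficient learner, all large $d$, all $T\le d^C$ and all $p\in[0,1]$, some such instance forces
\begin{enumerate}
\item[(i)] $\Reg\ge\Delta_0T/5$, if an audit reveals only the labels;
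\item[(ii)] $\Reg\ge\min\{\Delta_0T/5,\ \frac1{35}\sqrt{dT/p}\}$, if it reveals the labels and the probe;
\item[(iii)] $\Reg\ge\frac{\Delta_0}5\min\{T,\ d/(6p)\}$, if it reveals the labels and the exact values $R^*(x_t,\cdot)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use $J=M$. Clause $c_m$ generates the pair $(Y,L)=(2y_m-1,2\ell_m-1)$, and the probe is drawn independently. We need $Y$ and $L$ to be independent given the pattern, and we need both $Y$ and $YL$ to carry no signal in the ideal game. One additional hidden parity achieves this.

\paragraph{Construction.}
Take $k_0$ large enough for Lemma~\ref{lem:sketch} with $\epsilon=\eta/2$ and for Lemma~\ref{lem:lie}. Require also that $\pi_0=\Pr[\mathrm{Bin}(k_0,1/2)\le D]$ satisfies $2\pi_0^\lambda\le2^{-C-1}$. Let $k=k_0+D+1$. Write $w$ for the first $k_0$ entries of $v$ and $\xi$ for the product of the other $D+1$. Every function of the form $\xi H(w)$ is flat and has mean zero.

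The kernel $B$ draws $Y$ uniformly and sets $L=\hat\tau$, the sketch of $w$ with center $(1,\dots,1)$. Put $\kappa=\eta/2$ and $F_0(w)=(1-\kappa)\E[\hat\tau\mid w]$, and let $\bar F$ be the mean of $F_0$. The function $F_0$ is flat: given the tag, the mean of $\hat\tau$ is a combination of characters of unions of the sets read.

Choose $\delta\in(0,\kappa2^{-k-2}]$ different from all the values $|F_0(w)-\bar F|$. Define
\[
F=F_0+\delta\xi,\qquad \phi=\psi(w)+\xi\,(1-\psi(w))\,\frac{F_0-\bar F}{\delta}.
\]
Expanding with $\xi^2=1$ gives, for some function $H$,
\begin{equation}\label{eq:phi}
\phi-1=(\psi-1)\Big(1-\xi\,\frac{F_0-\bar F}\delta\Big),\qquad
\phi F=(F_0-\bar F)+\bar F\psi+\xi H(w).
\end{equation}
Thus $\phi$ and $\phi F$ are both flat with mean zero. Also $|F|\le1$. Apply Lemma~\ref{lem:pert} with
\[
G_{\rho,(Y,L)}=\delta L\xi+\rho Y\phi+\rho YL\,\phi F,\qquad
|\rho|\le\Delta_0=\frac{\kappa2^{-k-3}}{\|\phi\|_\infty}.
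\]
The resulting readable family is
\[
P_\rho(Y,L\mid v)=\tfrac14\big(1+LF_0+G_{\rho,(Y,L)}\big)=\tfrac14(1+\rho Y\phi)(1+LF).
\]

\paragraph{Validity.}
The kernel factorizes, so all reports and labels are conditionally independent. The bias is $\rho(\phi-1)/2$. By \eqref{eq:phi} and the choice of $\delta$, it vanishes exactly when $|w|>D$, which is a halfspace by \eqref{eq:half}. If $\tau\in\{\pm1\}$ is the true trust sign, then
\[
\tau F\ge(1-\kappa)(1-\eta)-\delta\ge1-2\eta .
\]
So each label is wrong with probability at most $\eta$.

For each $s$, the evaluators lie independently with probability $\pi_0$. More than $\lambda M$ of them lie with probability at most $2^M\pi_0^{\lambda M}\le d^{-C-1}$. Condition the context distribution on this not happening. The instance is then valid, and the law of the whole game changes by at most $Td^{-C-1}\le1/d$ in total variation.

\paragraph{The ideal game.}
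Since $\phi$ and $\phi F$ have mean zero, $\bar P_\rho(Y,L)=\frac14(1+L\bar F)$. Reports and labels are now jointly independent of the reward. We apply Lemma~\ref{lem:ideal} in each case.

For (i), take $I=0$, $\Delta=\Delta_0$ and $T'=T$. For (ii), the probe has divergence at most $4\Delta^2/(1-\Delta^2)\le8\Delta^2$, so take $\Delta=\min\{\Delta_0,\sqrt{d/(48pT)}\}$ and $T'=T$. For (iii), use the second condition of the lemma, with $\Delta=\Delta_0$ and $T'=\min\{T,\lceil N/(2p)\rceil\}$.

In each case Lemma~\ref{lem:transfer} shows that the conditioned real game has at least $(1/4-o(1)-1/d)T'\ge T'/5$ expected mistakes. Some $(s,b)$ gives regret at least $\Delta T'/5$, and the three bounds follow.
\end{proof}

\paragraph{Interpretation.}
CESA-LinUCB runs in polynomial time and uses audits only through the labels. Its analysis uses the labels only through audit fidelity. Under Assumption~\ref{as:lpn}, part (i) with $p=1$ and $T=d^3$ shows that no argument of this form can establish \eqref{eq:source} for an efficient algorithm. The missing step in \cite{GC} is that uniform convergence is applied to a classifier trained by stochastic gradient descent as if it minimized the empirical classification error. On the same instances, Theorem~\ref{thm:stat} gives regret $\tilde O(\sqrt{dT})$ without reading a label.

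\subsection{Tightness}

\begin{proposition}[Audit-only learning]\label{prop:audit}
For $p>0$, an efficient learner that ignores all reports and labels achieves $\Reg=O\big(K\sqrt{dT\log T/p}\big)$.
\end{proposition}

\begin{proof}
For each arm, run the Vovk--Azoury--Warmuth forecaster on that arm's observed probes. Its cumulative square loss exceeds that of $\theta_a$ by at most $\|\theta_a\|_2^2+d\log(1+4T/d)$ \cite{AW,Vov}, and clipping to $[0,1]$ can only reduce the loss. In every round, let $\hat R_t(x_t,a)$ be the clipped prediction it would make if $a$ were played and audited. The probe is unbiased and the audit coin is independent, so
\[
p\,\E\sum_{t\le T}\big(\hat R_t(x_t,a_t)-R^*(x_t,a_t)\big)^2=O(Kd\log T).
\]
Apply \eqref{eq:igw}.
\end{proof}

\begin{corollary}[The computational gap]\label{cor:gap}
Suppose Assumption~\ref{as:lpn} holds, and fix $C\ge1$ and $\eta\in(0,1/2)$. Consider instances with $K=2$, $M=3$, derived labels and at most one liar per context that satisfy Assumptions~\ref{as:half} and~\ref{as:fid}. For large $d$, all $d\le T\le d^C$ and all $p\in[0,1]$, the optimal worst-case regret is
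\[
\tilde\Theta\big(\sqrt{dT}\big)\ \text{ for unrestricted learners},\qquad
\tilde\Theta\big(\min\{T,\sqrt{dT/p}\}\big)\ \text{ for efficient learners}.
\]
The constants may depend on $C$ and $\eta$, and the threshold on $d$ may depend on the efficient learner.
\end{corollary}

\begin{proof}
The efficient rate follows from Theorem~\ref{thm:derived}, Proposition~\ref{prop:audit} and the trivial bound $\Reg\le T$. The unrestricted upper bound is Theorem~\ref{thm:stat}. For the unrestricted lower bound, let every evaluator report the probe, so that all are honest and every round is effectively audited. The argument of Lemma~\ref{lem:ideal}, with $p=1$, $I=8\Delta^2$ and $\Delta=\sqrt{d/(48T)}$, gives regret at least $\Delta T/4$.
\end{proof}

\subsection{Limitations}

The computational lower bounds rest on Assumption~\ref{as:lpn}, and the hard instances depend on the exponent $C$. The constant $\Delta_0$ is independent of $d$, $T$ and $p$, but it is very small. It does not enter the $\sqrt{dT/p}$ bounds once $pT/d$ is large. We do not know whether Theorem~\ref{thm:indep}(i) holds with a constant independent of $C$. Our instances use binary reports and lies of both signs. They leave open whether efficient learners can do better when the noise is Gaussian with known variance, or when evaluators only inflate rewards.

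\section{Conclusion}

Under sparse LPN, with halfspace trust regions and noisy reward probes, the audit term $\sqrt{dT/p}$ of \cite{GC} is optimal up to logarithms for efficient learners at polynomial horizons. One liar at a time is enough to force it, and a learner that discards the social feedback attains it. Under an honest majority the reports contain enough information to remove the dependence on $p$ entirely. An efficient method that improves the rate must therefore assume more than linear trust boundaries, accurate audits and an honest majority.

\end{document}
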